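# Regression with functional response: how much do symmetric errors help?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonparametric regression with a functional predictor and a response in a Banach space of type $p\in\,]1,2[$. The known uniform rate of the kernel estimate contains the term $(n\phi(h))^{-(1-1/p)}$, where $\phi$ is the small ball probability. We ask whether this loss persists when the errors are conditionally symmetric. If the space is uniformly convex of power type $q$, a nonlinear local estimate raises the exponent $1-1/p$ by $c_p/q$, up to a logarithm. Conversely, for each large $q$ we construct such a space in which no estimate gains more than a factor $n^{C_p/q}$, even with Gaussian (heteroscedastic) errors. This lower bound assumes a Hölder exponent at most one and a Lipschitz condition on the design. Under these assumptions, and for polynomial $\phi$, the gain in the minimax exponent for the worst space is of exact order $1/q$.

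**AMS 2000 subject classifications:** Primary 62G08; secondary 62C20, 46B09.

**Keywords and phrases:** Functional data, uniform almost complete convergence, minimax rate, symmetric errors, type, uniform convexity.

**Contents**

1. Introduction
2. Some geometric and probabilistic tools
3. The functional regression with symmetric errors
   - 3.1 The setting and the estimate
   - 3.2 The hypotheses
   - 3.3 Uniform rates and lower bound

Appendix A: Proofs of the lemmas

References

## 1. Introduction

When the response in a regression model is a function, the geometry of its space affects the rate of estimation. Ferraty, Laksaci, Tadj and Vieu [5] made this precise for a Banach space of type $p$. Besides a bias term and an entropy term, their uniform rate for the kernel estimate contains

$$(n\phi(h))^{-(1-1/p)},\tag{1.1}$$

where $h$ is the bandwidth and $\phi$ the small ball probability of the predictor. Suppose that $p<2$, the regression operator is Hölder of order $b$, and the design is uniform on $[0,1]^\tau$. The resulting rate is $n^{-\alpha_p}$, with

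$$\alpha_p=\frac{b}{bp/(p-1)+\tau}<\frac{b}{2b+\tau}.$$

The later results in [6], [11] and [4] concern Hilbert spaces or spaces of type 2, where this loss does not occur.

The term (1.1) measures the size of an average of independent errors. Symmetry of the errors does not make such an average smaller. It does, however, make the regression operator a conditional centre of symmetry, which can be estimated by nonlinear means. *Does the term (1.1) disappear when the errors are symmetric, or even Gaussian?*

We show that in a uniformly convex space it can always be improved, but sometimes only slightly. In a space of type $p<2$ that is uniformly convex of power type $q$, its exponent can be raised by a multiple of $1/q$ (Theorem 3.1). For each large $q$ there is such a space where no gain of larger order is possible, even for Gaussian errors whose covariance depends on the predictor (Theorem 3.4). In the example above, with $b\le1$, it follows that $\alpha_p$ is the infimum of the minimax exponents over uniformly convex spaces of type $p$, and that none of them attains it.

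We know of no earlier result on this question. Median-type procedures in Banach spaces [13, 9] and the mean estimates of [12] improve deviation probabilities, but their bounds for the mean keep the Rademacher average responsible for (1.1). The closest positive result is due to Bartl, Lugosi, Oliveira and Rico [2]. They construct sub-Gaussian estimates of the Fréchet mean, and hence of a centre of symmetry, when $q=2$. Here $q$ is arbitrary, and the responses in a window are only approximately symmetric because the regression operator varies. Our lower bound exploits this small asymmetry.

Section 2 collects some tools. Section 3 presents the estimate and both bounds, and the lemmas are proved in the Appendix.

## 2. Some geometric and probabilistic tools

Throughout, $\mathcal B$ is a separable real Banach space, $1<p<2$, and

$$a=1-\frac1p\in\Big]0,\frac12\Big[,\qquad \kappa=a(1-2a).$$

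We write $\|Z\|_r=(E\|Z\|^r)^{1/r}$, and $w=(w_j)$ denotes independent uniform signs. The constants $c,C>0$ may change from line to line.

**Definition 1.** The space $\mathcal B$ is of *type $p$* if $E\|\sum Z_i\|^p\le C\sum E\|Z_i\|^p$ for all finite families of independent centred variables. It is *$q$-convex*, where $2\le q<\infty$, if for some $c>0$,

$$\Big\|\frac{u+v}2\Big\|^q+c\|u-v\|^q\le\frac{\|u\|^q+\|v\|^q}2,\qquad u,v\in\mathcal B.\tag{2.1}$$

**Remark 1.** Every uniformly convex space has an equivalent norm that is $q$-convex for some $q$ [15]. The spaces $L^p$ and the Schatten classes $S_p$ are of type $p$ and 2-convex [1].

**Lemma 2.1.** *Let $\mathcal B$ be of type $p$ and let $2\le r<\infty$. There is $C=C(\mathcal B,p,r)$ with the following properties.*

*(i) For independent centred $Z_1,\dots,Z_L$, we have $\|L^{-1}\sum Z_l\|_r\le CL^{-a}\max_l\|Z_l\|_r$.*

*(ii) For any $\mathcal B$-valued function $f$ of finitely many signs, $\|\sum_j w_jE[w_jf]\|_r\le C\|f\|_2$.*

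*(iii) For $x_1,\dots,x_M\in\mathcal B$ there are $x_j^*\in\mathcal B^*$ with $\|\sum w_jx_j^*\|_2\le C$ and $\sum x_j^*(x_j)=\|\sum w_jx_j\|_2$.*

Part (i) follows from symmetrization and the inequalities of Kahane and Minkowski. Part (ii) is Pisier's $K$-convexity theorem [16], combined with Kahane's inequality, and (iii) is its dual form. Kahane's inequality, the contraction principle and the equivalence of Gaussian moments can be found in [10, Chapters 3 and 4].

## 3. The functional regression with symmetric errors

### 3.1. The setting and the estimate

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathcal F\times\mathcal B$, where $(\mathcal F,d)$ is a semi-metric space with closed balls $B(x,h)$. The aim is to estimate $m(x)=E[Y\mid X=x]$ on a set $S\subset\mathcal F$. When $\mathcal B$ is of type $p$ and $q$-convex, we do so in three steps.

*Step 1: fitting artificial covariates.* For $M\ge1$, put $k=\lceil M^{1/2+a}\rceil$ and equip $\mathcal B^M$ with the norm $|y|=(M^{-1}\sum\|y_i\|^q)^{1/q}$, which also satisfies (2.1). Let $V$ be an $M\times k$ matrix of independent uniform signs. Let $r^V(y)$ be the unique element of least norm in the closed affine space $y+V\mathcal B^k$, and define

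$$\Phi(y)=\frac1M\sum_{i=1}^M\Big(y_i-E\big[r_i^V(y)\mid V_{11}=\dots=V_{M1}=1\big]\Big).$$

Thus we regress $y$ on a constant and on $k-1$ random covariates, and average the fitted values.

*Step 2: averaging over group means.* Given $N$ vectors, put

$$M=\lfloor N^{a/(8q)}\rfloor,\qquad L=\lceil M^{3/a}\rceil,\qquad N_1=\lfloor N/(ML)\rfloor.$$

Form the means $Z_{il}$, for $i\le M$ and $l\le L$, of $ML$ disjoint groups of size $N_1$. Set

$$\Psi_N=L^{-M}\sum_{l_1,\dots,l_M=1}^L\Phi(Z_{1l_1},\dots,Z_{Ml_M}).\tag{3.1}$$

The idea that such averaging damps the nonlinear part of a statistic comes from the theory of U-statistics and bagging [8, 7, 14].

*Step 3: localizing.* Choose a maximal family of points of $S$ at mutual distances greater than $2h$. For each such point $x'$, split the responses with $X_i\in B(x',h)$ into $K=\lceil24\log n\rceil$ batches of equal size, discarding the remainder. Compute (3.1) on each batch, with value $0$ if the batches are empty. As in [9], retain among the $K$ values one that is the centre of a smallest ball containing more than half of them. For $x\in S$, let $\widetilde m(x)$ be the value retained at a nearest $x'$.

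### 3.2. The hypotheses

We keep the three model conditions of [5].

**(H1)** For $x\in S$ and $0<\epsilon\le1$: $\ 0<C_1\phi(\epsilon)\le P(X\in B(x,\epsilon))\le C_2\phi(\epsilon)$.

**(H2)** For some $b>0$ and all $x,x'$ within a fixed positive distance of $S$: $\ \|m(x)-m(x')\|\le C_3\,d^b(x,x')$.

**(H3)** For all integers $r\ge1$: $\ E(\|Y\|^r\mid X)\le C_4\,r!$ a.s.

The additional condition is symmetry.

**(S)** Given $X$, the error $\varepsilon=Y-m(X)$ has the same law as $-\varepsilon$.

For the lower bound only, we need a regularity condition on the design.

**(D)** For some $x_0\in S$, the distribution function $F$ of $d(X,x_0)$ is Lipschitz on $\mathbb R$.

For instance, the uniform law on $S=[0,1]^\tau$ satisfies (D), and satisfies (H1) with $\phi(h)=h^\tau$.

Fix the law of $X$ and the positive constants above. Let $\mathcal P$ be the class of joint laws satisfying (H2), (H3) and (S). Let $\mathcal P_G\subset\mathcal P$ consist of those for which $Y$ is conditionally Gaussian, possibly degenerate, given $X$.

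### 3.3. Uniform rates and lower bound

**Theorem 3.1.** *Let $\mathcal B$ be of type $p\in\,]1,2[$ and $q$-convex, and put*

$$\gamma=1-\frac1p+\frac{\kappa}{40q}.$$

*Assume (H1)–(H3) and (S), with $h\to0$ and $n\phi(h)/\log n\to\infty$. Then, for large $n$ and uniformly over $\mathcal P$, with probability at least $1-Cn^{-2}$,*

$$\sup_{x\in S}\|\widetilde m(x)-m(x)\|\le C\Big(h^b+\Big(\frac{\log n}{n\phi(h)}\Big)^{\gamma}\Big).\tag{3.2}$$

*In particular, this rate holds almost completely.*

*Proof.* The balls $B(x',h)$ of Step 3 are disjoint, so there are at most $1/(C_1\phi(h))\le Cn$ of them. Fix one. By Chernoff's bound it contains at least $C_1n\phi(h)/2$ design points, except with probability at most $n^{-3}$.

Condition on the set of indices falling in this ball. The corresponding pairs are i.i.d., their errors are symmetric, and $\|m(X_i)-m(x')\|\le C_3h^b$. Each batch has size $N\ge cn\phi(h)/\log n$. By Lemma 3.3 below and Markov's inequality, each batch value lies within $\rho=C(h^b+N^{-\gamma})$ of $m(x')$ with probability at least $3/4$.

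By Hoeffding's inequality, more than half of the values do so, except with probability at most $e^{-K/8}\le n^{-3}$. The selected ball then has radius at most $2\rho$ and contains one of these values. Its centre is therefore within $3\rho$ of $m(x')$. A union bound and (H2) give (3.2), since every point of $S$ is within $2h$ of some $x'$. □

The bound for one batch rests on two properties of $\Phi$. It is Hölder continuous, and its linear part in the signs of the data is smaller than type alone would give.

**Lemma 3.2.** *Let $\mathcal B$ be of type $p$ and $q$-convex. Put $g=(1-2a)/5$ and $d_j(y)=E[w_j\Phi(w_1y_1,\dots,w_My_M)]$. With $C$ independent of $M$,*

$$\|\Phi(y+z)-\Phi(y)\|\le C\big(|z|^{1/q}|y|^{1-1/q}+|z|\big),\tag{3.3}$$

$$\Big\|\sum_j w_jd_j(y)\Big\|_q\le CM^{-a-g}|y|.\tag{3.4}$$

**Lemma 3.3.** *Let $\mathcal B$ be of type $p$ and $q$-convex, and let $\vartheta\in\mathcal B$. Let $(\mu_i,\varepsilon_i)_{i\le N}$ be i.i.d. pairs such that $\varepsilon_i$ is symmetric, $\|\varepsilon_i\|_q\le\sigma$ and $\|\mu_i-\vartheta\|_q\le\delta$. Then the statistic (3.1), computed from the vectors $\mu_i+\varepsilon_i$, satisfies*

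$$\|\Psi_N-\vartheta\|_q\le C(\delta+\sigma N^{-\gamma}).$$

The next theorem limits what any estimate can gain.

**Theorem 3.4.** *Let $1<p<2$ and $2/a\le q<\infty$. There is a separable $q$-convex space $\mathcal B_{p,q}$ of type $p$ with the following property. Assume (H1), (D) and $0<b\le1$. There is $c>0$ such that, for all large $n$, all $h\in\,]0,1]$ with $n\phi(h)\ge1$, and every estimate $\check m$,*

$$\sup_{P\in\mathcal P_G}P\Big(\|\check m(x_0)-m(x_0)\|\ge c\,n^{-6/(\kappa q)}\min\big\{h^b,(n\phi(h))^{-(1-1/p)}\big\}\Big)\ge\frac13 .$$

*Proof.* We use the objects of Lemma 3.5 below and the method of two mixtures [17, Section 2.7.4]. Let $\mathcal B_{p,q}$ be the $\ell_q$-sum of all the spaces $\mathcal B_{n,J}$. It satisfies (2.1) by summation, and it is of type $p$ by the inequalities of Kahane and Minkowski.

*The models.* Take $J=\lceil nF(h)\rceil$, so that $1\le J\le n$ and $J\le Cn\phi(h)$. Put $u(x)=F(d(x,x_0))$. By (D), $u$ is Lipschitz, $u(x_0)=0$, and $u(X)$ is uniform on $[0,1]$.

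For $j\le n$, divide $[(j-1)/n,j/n]$ into $T$ equal cells, labelled $(j,t)$ with $t\in\mathbb T$. Define

$$\chi(u)=\min\{1,\,32n^2T\operatorname{dist}(u,\text{cell endpoints})\},\qquad H(x)=(1-d(x,x_0)/h)_+ ,$$

and let $\lambda=c_0\Lambda^{-1}\min\{h^b,J^{-a}\}$. Given the parameter of Lemma 3.5, and given $X=x$ with $u(x)$ in cell $(j,t)$, set

$$Y=\lambda H(x)\big[\vartheta+\chi(u(x))(W-\vartheta)\big],\qquad W\sim Q_{jt}.$$

For $j>J$ we take $W=\vartheta$. This model is conditionally Gaussian, and $m(x_0)=\lambda\vartheta$.

Suppose that the parameter lies in $\mathcal A$. By (a), the mean of the bracket, as a function of $u$, is bounded by $C\Lambda$ and has Lipschitz constant at most $32n^2T\cdot C\Lambda n^{-3}\le C\Lambda$. Hence

$$\|m(x)-m(x')\|\le C\lambda\Lambda\min\{1,d(x,x')/h\}\le Cc_0\,d^b(x,x').$$

Also $E(\|Y\|^2\mid X)\le Cc_0^2$, so Gaussian moment equivalence gives $E(\|Y\|^r\mid X)\le(Cc_0\sqrt r)^r$. For small $c_0$ the model therefore belongs to $\mathcal P_G$.

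*The data rarely carry information on the bit.* Draw the parameter independently of the design, and let $(j_i,t_i)$ be the cell of $u(X_i)$. With probability at least $15/16$, all the $\chi(u(X_i))$ equal one. The expected number of nonempty sets of indices having a common $j_i$ and satisfying $\sum t_i=0$ is

$$\frac nT\sum_{r\ge1}\binom nr n^{-r}\le\frac{e-1}{32}<\frac1{16}.$$

So, for a set of designs of probability at least $7/8$, we have $Y_i=\lambda H(X_i)W_i$ and part (c) applies. For these designs the responses are independent of $\iota$. Consequently any guess of $\iota$ is wrong with probability at least $7/16$.

Guess $0$ if $\check m(x_0)$ is at distance less than $\lambda/4$ from some $\lambda\vartheta$ arising in $\mathcal A$ with bit $0$, and guess $1$ otherwise. By (b), this guess is correct on $\mathcal A$ whenever $\|\check m(x_0)-m(x_0)\|<\lambda/4$. With probability at least $7/16-1/16>1/3$, the parameter thus lies in $\mathcal A$ and the error is at least $\lambda/4$. □

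**Lemma 3.5.** *Let $2/a\le q<\infty$. There are $C$ and $n_0$, depending only on $p$ and $q$, with the following property. Let $n\ge n_0$ and $1\le J\le n$. Put $\Lambda=n^{6/(\kappa q)}$, and let $\mathbb T=\mathbb F_2^\ell$ have cardinality $T\in[32n,64n[$.*

*There is a finite-dimensional space $\mathcal B_{n,J}$, of type $p$ with constant at most $C$, that satisfies (2.1) with $c=2^{-q}$. There is also a random parameter, which determines a fair bit $\iota$, a vector $\vartheta\in\mathcal B_{n,J}$, and Gaussian laws $Q_{jt}$ on $\mathcal B_{n,J}$ with means $m_{jt}$, for $j\le J$ and $t\in\mathbb T$. They satisfy the following.*

*(a) On an event $\mathcal A$ of probability at least $15/16$, for all $j,t$,*

$$\|\vartheta\|\le C\Lambda,\qquad\|m_{jt}-\vartheta\|\le C\Lambda n^{-3},\qquad\int\|y-m_{jt}\|^2\,dQ_{jt}(y)\le C\Lambda^2J^{2a}.$$

*(b) Two outcomes in $\mathcal A$ with different bits satisfy $\|\vartheta-\vartheta'\|\ge1/2$.*

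*(c) Let $(j_i,t_i)$ be a finite list such that, for each $j$, the $t_i$ with $j_i=j$ are linearly independent over $\mathbb F_2$. Given the parameter, draw $W_i\sim Q_{j_it_i}$ independently. Then $(W_i)$ is independent of $\iota$.*

To compare the theorems, let $\alpha(\mathcal B)$ be the minimax exponent under symmetric errors. This is the supremum of the $\alpha$ for which some sequence of estimates satisfies

$$\sup_{P\in\mathcal P}P\Big(\sup_{x\in S}\|\check m(x)-m(x)\|>n^{-\alpha}\Big)\to0 .$$

**Corollary 3.6.** *Assume (H1) with $\phi(h)=h^\tau$, (D), $0<b\le1$ and $2/a\le q<\infty$. Then*

$$\alpha_p+\frac{\kappa b^2}{40(b+\tau)^2}\cdot\frac1q\ \le\ \inf_{\mathcal B}\alpha(\mathcal B)\ \le\ \alpha_p+\frac6\kappa\cdot\frac1q ,$$

*where the infimum is over the $q$-convex spaces of type $p$.*

*Proof.* We have $\alpha_p=ab/(b+a\tau)$. Theorem 3.1 with $h=n^{-\gamma/(b+\gamma\tau)}$ gives

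$$\alpha(\mathcal B)\ge\frac{\gamma b}{b+\gamma\tau}\ge\alpha_p+\frac{b^2(\gamma-a)}{(b+\tau)^2}.$$

Theorem 3.4 with $h=n^{-a/(b+a\tau)}$ gives the other inequality. □

**Remark 2.** In the setting of the corollary, Remark 1 shows that $\alpha(\mathcal B)>\alpha_p$ for every uniformly convex space of type $p$. Yet for large $q$, the scalar exponent $b/(2b+\tau)$ cannot be reached in $\mathcal B_{p,q}$, even with Gaussian errors. In the Gaussian case heteroscedasticity is essential, since the mean of $N$ i.i.d. Gaussian errors has size $N^{-1/2}$ in every norm.

**Remark 3.** We determine the order of the gain in $q$, but not its constant. The space $\mathcal B_{p,q}$ is built for the purpose, and the covariances in the lower bound vary rapidly with $x$. Theorem 3.1 does not cover spaces without an equivalent uniformly convex norm. Finally, $\widetilde m$ depends on $p$ and $q$, and we make no claim about its computational cost.

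## Appendix A: Proofs of the lemmas

The definition shows that $\Phi$ is odd, homogeneous and translation equivariant. Since $|r^V(y)|\le|y|$, we also have $\|\Phi(y)\|\le2|y|$.

**Proof of Lemma 3.2.**

i) *Continuity.* Let $r=r^V(y)$ and $r'=r^V(y+z)-z$. Both lie in $y+V\mathcal B^k$, and $|r'|\le|r|+2|z|$. Their midpoint has norm at least $|r|$, so (2.1) gives

$$c|r-r'|^q\le\tfrac12\big((|r|+2|z|)^q-|r|^q\big)\le q|z|(|y|+2|z|)^{q-1}.$$

This proves (3.3).

ii) *Decomposition of the linear part.* Let $w$ act on vectors and matrices by changing the signs of rows. Then $r^V(wy)=w\,r^{wV}(y)$, and hence

$$\Phi(wy)=\frac1M\sum_iw_i\big(y_i-E[r^V_i(y)\mid V_{\cdot1}=w]\big).$$

Put $G=y-r^V(y)$ and $c_{ij}=E[V_{i1}V_{j1}r_i^V(y)]$. Multiplying by $w_j$ and averaging gives

$$d_j(y)=\frac1MEG_j-\frac1M\sum_{i\ne j}c_{ij}.\tag{A.1}$$

iii) *Study of the second term.* Fix $i$. The signs $e_{jl}=V_{il}V_{jl}$, for $j\ne i$ and $l\le k$, are independent. Since $r^V$ is unchanged by permuting the columns of $V$, we have $E[e_{jl}r_i^V(y)]=c_{ij}$ for every $l$. Apply Lemma 2.1(ii) to the conditional expectation of $r_i^V(y)$ given these signs:

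$$\Big\|\sum_{j\ne i}\Big(\sum_{l\le k}e_{jl}\Big)c_{ij}\Big\|_q\le C\|r_i^V(y)\|_q .$$

The inner sums are i.i.d. and symmetric, with mean absolute value at least $c\sqrt k$. By Jensen's inequality, the left side is at least $c\sqrt k\,\|\sum_{j\ne i}w_jc_{ij}\|_q$. Since $M^{-1}\sum_i\|r_i^V(y)\|_q\le|y|$, averaging over $i$ gives

$$\Big\|\frac1M\sum_jw_j\sum_{i\ne j}c_{ij}\Big\|_q\le Ck^{-1/2}|y|.\tag{A.2}$$

iv) *Study of the first term.* Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the column space of $V$. Then $\Pi G=G$ and $|G|\le2|y|$. Choose $x_j^*$ for the vectors $EG_j$ as in Lemma 2.1(iii). With $w$ independent of $V$,

$$\Big\|\sum_jw_jEG_j\Big\|_2=E\Big\langle\sum_j(\Pi w)_jx_j^*,\sum_iw_iG_i\Big\rangle\le CM^{1/p}|y|\,\Big\|\sum_j(\Pi w)_jx_j^*\Big\|_2 .$$

The law of $\Pi w$ is invariant under coordinate sign changes. By the contraction principle, the last norm is at most $C(E\max_j(\Pi w)_j^2)^{1/2}$. Given $V$, each $(\Pi w)_j$ is a Rademacher sum of variance $\Pi_{jj}$. Therefore

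$$E\max_j(\Pi w)_j^2\le C\log(2M)\,E\max_j\Pi_{jj}.$$

We have $\Pi_{jj}\le\min\{1,k/s_{\min}(V)^2\}$, where $s_{\min}$ is the least singular value. By [18, Theorem 4.6.1], $s_{\min}(V)\ge\sqrt M-C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Since $k=o(M)$, it follows that $E\max_j\Pi_{jj}\le Ck/M$. Kahane's inequality now gives

$$\Big\|\frac1M\sum_jw_jEG_j\Big\|_q\le CM^{-a}\sqrt{\frac{k\log(2M)}M}\,|y|.\tag{A.3}$$

With $k=\lceil M^{1/2+a}\rceil$, both (A.2) and (A.3) are at most $C\sqrt{\log(2M)}\,M^{-a-(1-2a)/4}|y|$. By (A.1), this proves (3.4). □

**Proof of Lemma 3.3.** By homogeneity we take $\sigma=1$. Put $\sigma_1=N_1^{-a}$, and write

$$Z_{il}=E\mu_1+\beta_{il}+\xi_{il},$$

where $\beta_{il}$ and $\xi_{il}$ are the group means of the centred $\mu$'s and of the errors. The $\xi_{il}$ are i.i.d. and symmetric. By Lemma 2.1(i),

$$\|\xi_{il}\|_q\le C\sigma_1,\qquad\|\beta_{il}\|_q\le C\delta\sigma_1 .$$

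Let $\Psi(\xi)$ denote (3.1) computed from the array $(\xi_{il})$. Equivariance, (3.3), and the inequalities of Hölder and Young give

$$\|\Psi_N-\vartheta-\Psi(\xi)\|_q\le\delta+C\sigma_1(\delta^{1/q}+\delta)\le C\big(\delta+\sigma_1^{q/(q-1)}\big).\tag{A.4}$$

To bound $\Psi(\xi)$, expand $w\mapsto\Phi(wy)$ in the Walsh basis. The constant term vanishes because $\Phi$ is odd. Grouping the terms of degree at least two by their two smallest indices, we get

$$\Phi=\sum_jd_j+\sum_{i<j}\Phi_{ij},\qquad\Phi_{ij}(y)=E\big[w_iw_j\Phi(w_1y_1,\dots,w_jy_j,y_{j+1},\dots,y_M)\big].$$

Each $\Phi_{ij}$ is odd in $y_i$, odd in $y_j$, and bounded by $2|y|$.

By symmetry and (3.4), $\sum_jd_j(\xi_{1l_1},\dots,\xi_{Ml_M})$ is centred and has $L^q$ norm at most $C\sigma_1M^{-a-g}$. Split the multi-indices into orbits under simultaneous cyclic shifts modulo $L$. The $L$ members of an orbit involve disjoint variables. By Lemma 2.1(i), the linear part contributes at most $C\sigma_1L^{-a}M^{-a-g}$ to $\|\Psi(\xi)\|_q$.

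For $\Phi_{ij}$, fix all indices except $l_i$ and $l_j$. Apply Lemma 2.1(i) conditionally, first to the average over $l_i$ and then to the average over $l_j$. Oddness provides the centring both times, and the contribution is at most $C\sigma_1L^{-2a}$. Since $L^a\ge M^3$ and $a+g<1$,

$$\|\Psi(\xi)\|_q\le C\sigma_1\big(L^{-a}M^{-a-g}+M^2L^{-2a}\big)\le CN^{-a}M^{-g}\le CN^{-\gamma}.$$

Finally, $ML\le2N^{1/(2q)}$, so that $\sigma_1^{q/(q-1)}\le CN^{-a-a/(2q)}\le CN^{-\gamma}$. Together with (A.4), this proves the lemma. □

**Proof of Lemma 3.5.** Each observation will be a linear image of a vector that is marginally white noise. On a small set of coordinates, determined by a hidden label, the entries of this vector belong to the parameter. The other entries are the error. We repeat this over many levels, each hiding the label of the preceding one. Averaging over the levels makes the means $m_{jt}$ almost equal.

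Put

$$\theta=1-2a,\qquad s=2aq\ge4,\qquad\epsilon=n^{-4/\theta},\qquad D=\lceil T^2\epsilon^{-2}\rceil,\qquad R=\lceil\Lambda/\epsilon\rceil .$$

Since $DT\le Cn^{11/\theta}$, we have $2(DT)^{1/s}\le\Lambda$ for large $n$. A large integer $I$ will be chosen in iii).

i) *Labels and test functions.* Let $\Omega_0=\{0,1\}$. For $r=1,\dots,R$, let

$$\Gamma_r=\{1,\dots,D\}^{\Omega_{r-1}}\times\{1,\dots,I\},$$

with uniform probability $\nu_r$. For $\eta\in\Omega_{r-1}$, let $\Delta(\eta)\subset\Gamma_r$ be the set where coordinate $\eta$ equals $1$. Then

$$\nu_r(\Delta(\eta))=D^{-1},\qquad\nu_r(\Delta(\eta)\cap\Delta(\eta'))=D^{-2}\quad(\eta\ne\eta').\tag{A.5}$$

An element of $\Omega_r$ consists of an element of $\Omega_{r-1}$ and of $J$ maps $k_{r1},\dots,k_{rJ}:\Gamma_r\to\mathbb T$. A label $\omega\in\Omega=\Omega_R$ thus has truncations $\omega_r\in\Omega_r$. Let $\Gamma$ be the disjoint union of the $\Gamma_r$, with probability $\nu=R^{-1}\sum_r\nu_r$.

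For a label $\omega$, put $\Delta_{rj}=\Delta(\omega_{r-1})\cap\{k_{rj}=0\}$. On $\Gamma_r$, define

$$f_j^\omega=\begin{cases}DT\,\mathbf 1_{\Delta_{rj}}&\text{if }DT\,\nu_r(\Delta_{rj})\le2,\\0&\text{otherwise.}\end{cases}$$

This restriction depends only on $\omega_r$. Its $L^1(\nu_r)$ norm is at most $2$ and its supremum is at most $DT$. With $s'=s/(s-1)$, its $L^{s'}(\nu_r)$ norm is therefore at most $\Lambda$, and so is the $L^{s'}(\nu)$ norm of $f_j^\omega$.

ii) *The space.* Let $\mathcal X=\ell_2^J(L^s(\nu))$, with complex scalars. Define maps into $\mathbb C^\Omega$ by

$$(U_jv)(\omega)=\int f_j^\omega v\,d\nu,\qquad U(v_1,\dots,v_J)=\sum_jU_jv_j .$$

On the range of $U$ we consider two norms:

$$\|y\|_{(0)}=\Lambda\sqrt J\,\inf\{\|v\|_{\mathcal X}:Uv=y\},\qquad\|y\|_\infty=\max_\omega|y(\omega)|.$$

Hölder's inequality gives $\|y\|_\infty\le\|y\|_{(0)}$. Let $\mathcal B_{n,J}$ be their complex interpolation space of parameter $\theta$, regarded as a real space. Its norm satisfies

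$$\|y\|_\infty\le\|y\|\le\|y\|_{(0)}^{1-\theta}\|y\|_\infty^\theta .\tag{A.6}$$

In particular,

$$\|U_jv\|\le\Lambda J^a\|v\|_{L^s(\nu)}.\tag{A.7}$$

We use two standard facts [3, Theorems 4.1.2 and 5.1.2]. Operator norms interpolate geometrically. Also, in finite dimension, $[L^{r_0}(A_0),L^{r_1}(A_1)]_\theta=L^r([A_0,A_1]_\theta)$ isometrically, where $1/r=(1-\theta)/r_0+\theta/r_1$.

The first endpoint space is a rescaled quotient of $\mathcal X$, so it has type 2 with a constant depending only on $s$. For this endpoint, the map $(y_i)\mapsto\sum w_iy_i$ is thus bounded from $\ell_2$ to $L^2$. For the second endpoint it is contractive from $\ell_1$ to $L^2$. Since $(1-\theta)/2+\theta=1/p$, interpolation and symmetrization show that $\mathcal B_{n,J}$ has type $p$ with constant at most $C$.

Say that a space $A$ has property $(C_r)$ if $(x,y)\mapsto(x+y,x-y)$ has norm at most $2^{1-1/r}$ on $\ell_r^2(A)$. Hilbert spaces have $(C_2)$ and all spaces have $(C_\infty)$. The property interpolates and passes to quotients. Hence $\mathcal X=[\ell_2^J(L^2),\ell_2^J(L^\infty)]_{1-2/s}$ has $(C_s)$. Since $(1-\theta)/s=1/q$, the space $\mathcal B_{n,J}$ has $(C_q)$, which is (2.1) with $c=2^{-q}$.

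iii) *The random parameter.* Draw $\omega$ uniformly from $\Omega$ and let $\iota=\omega_0$. Independently, draw i.i.d. standard normal variables $g_{jt}(z)$, for $j\le J$, $t\in\mathbb T$ and $z\in\Gamma$. Put $\Delta=\bigcup_r\Delta(\omega_{r-1})$ and

$$v_{jt}(z)=\mathbf 1_\Delta(z)\,(-1)^{\langle k_{rj}(z),t\rangle}\,|g_{jt}(z)|,\qquad z\in\Gamma_r .$$

Let $Q_{jt}$ be the law, for fixed parameter, of

$$U_j\big(v_{jt}+\zeta\,\mathbf 1_{\Gamma\setminus\Delta}\big),$$

where $\zeta$ is a standard normal vector in $\mathbb R^\Gamma$. Thus $m_{jt}=U_jv_{jt}$. Set $\vartheta=J^{-1}\sum_jm_{j0}$.

Let $g_0$ be standard normal. Given $\omega_{r-1}$, the three quantities

$$DT\,\nu_r(\Delta_{rj}),\qquad DT\int_{\Delta_{rj}}|g_{jt}|\,d\nu_r,\qquad\int|g_{jt}|^s\,d\nu_r$$

are averages of at least $I$ i.i.d. variables. These variables have means $1$, $\sqrt{2/\pi}$ and $E|g_0|^s$ respectively, and variances bounded in terms of $T$ and $s$. The number of triples $(r,j,t)$ does not depend on $I$, and $v_{jt}=|g_{jt}|$ on $\Delta_{rj}$. By Chebyshev's inequality, we can therefore choose $I$ so that, with probability at least $15/16$, for all $r,j,t$,

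$$\Big|\int f_j^\omega v_{jt}\,d\nu_r-\sqrt{2/\pi}\Big|\le\epsilon,\qquad\int|v_{jt}|^s\,d\nu_r\le E|g_0|^s+1 .\tag{A.8}$$

Let $\mathcal A$ be this event.

iv) *Proof of (a) and (b).* We work on $\mathcal A$. For any $\omega'\in\Omega$, let $\rho(\omega')$ be the number of $r\in\{1,\dots,R\}$ with $\omega'_r=\omega_r$. These $r$ form an initial segment. We bound $\int f_j^{\omega'}v_{jt}\,d\nu_r$ in three cases.

- If $r\le\rho(\omega')$, it is within $\epsilon$ of $\sqrt{2/\pi}$, by (A.8).
- If $r=\rho(\omega')+1$, its modulus is at most $C\Lambda$, by Hölder's inequality.
- If $r\ge\rho(\omega')+2$, then $\omega'_{r-1}\ne\omega_{r-1}$. By (A.5), the integrand is supported on a set of measure at most $D^{-2}$. The modulus is then at most $DT\,D^{-3/2}\|v_{jt}\|_{L^4(\nu_r)}\le C\epsilon$.

Averaging over $r$ and using $\Lambda/R\le\epsilon$, we obtain

$$\Big|m_{jt}(\omega')-\sqrt{\frac2\pi}\,\frac{\rho(\omega')}R\Big|\le C\epsilon\qquad\text{for all }\omega',j,t.\tag{A.9}$$

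The approximating function does not depend on $(j,t)$. So (A.9) also holds for $\vartheta$, and $\|m_{jt}-\vartheta\|_\infty\le C\epsilon$.

By (A.8), $\|\vartheta\|\le\|\vartheta\|_{(0)}\le C\Lambda$ and $\|m_{jt}\|_{(0)}\le C\Lambda\sqrt J$. Then (A.6) gives

$$\|m_{jt}-\vartheta\|\le C\Lambda J^a\epsilon^\theta\le C\Lambda n^{-3}.$$

The variance bound follows from (A.7), since $E\|\zeta\|_{L^s(\nu)}^2\le C$. This proves (a).

Now let $\vartheta'$ come from an outcome in $\mathcal A$ with the other bit. By (A.9), $\vartheta(\omega)\ge\sqrt{2/\pi}-C\epsilon$ and $|\vartheta'(\omega)|\le C\epsilon$. The first inequality in (A.6) gives (b) for large $n$.

v) *Proof of (c).* Write $W_i=U_{j_i}\xi_i$, where $\xi_i=v_{j_it_i}+\zeta_i\mathbf 1_{\Gamma\setminus\Delta}$ and the $\zeta_i$ are independent copies of $\zeta$. Condition on $\omega_{r-1}$ and on all the Gaussian variables of levels below $r$. The set $\Delta\cap\Gamma_r$ is then fixed, while the $k_{rj}(z)$ are independent and uniform on $\mathbb T$.

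By the linear independence assumption, the signs $(-1)^{\langle k_{rj_i}(z),t_i\rangle}$ are independent and uniform as $(i,z)$ varies. The pairs $(j_i,t_i)$ are distinct, so the moduli $|g_{j_it_i}(z)|$ are independent too. Hence the entries $\xi_i(z)$, for $z\in\Gamma_r$, are conditionally i.i.d. standard normal, both on and off $\Delta$.

Induction on $r$ shows that, given $\iota$, all the entries of $(\xi_i)$ are i.i.d. standard normal. The maps $U_j$ are deterministic, so (c) follows. □
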